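# Every Byzantine Defense Has a Critical Condition Number in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for Byzantine-resilient decentralized stochastic gradient descent (DSGD) contain a term that does not shrink with the number $Z$ of samples per agent. We ask whether any aggregation rule can avoid this term, at least when nobody attacks. Under structural assumptions on the rules, each network has a critical condition number, for which we give an exact formula. Below it, uniform stability is $O(1/Z)$. Above it, uniform stability stays bounded away from zero, and for continuous rules the generalization error degrades from order $1/Z$ to about $1/\sqrt Z$. Our main theorem bounds the critical value for all resilient rules at once, on every graph and in every dimension $d\ge2$. For $N$ fully connected agents that must tolerate $q$ attackers, the best critical value is $\Theta(N/q)$. Beyond this order, the best stability is $\Theta(q/N)$ for every $Z$, even with no attacker present.

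## I. Introduction

In decentralized learning, agents train a shared model by alternating local gradient steps with exchanges between neighbors. If the exchanged models are averaged, one Byzantine agent can move the result anywhere. Byzantine-resilient DSGD therefore uses a robust rule, such as the trimmed mean (TM) [6], [7], the iterative outlier scissor (IOS) [8] or self-centered clipping [9].

Plain averaging generalizes well. Consider $N$ agents with $Z$ samples each, and a smooth $\mu$-strongly convex loss with gradients bounded by $M$. The uniform stability, and hence the generalization error, is $O(M^2/(\mu ZN))$ at all times and for all condition numbers [10], [11]. Ye and Ling [1] gave the first analogous bounds for Byzantine-resilient DSGD. These carry an extra term independent of $Z$, which they attribute to the Byzantine agents.

The attack-free rate is recovered in [1] when the rule is linear. However, agents that cannot tell whether they are under attack must keep their defense switched on. This raises a design question: *can a rule be resilient and still generalize like averaging when nobody attacks?*

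### A. Contributions

- **An exact threshold.** Let $\Lambda$ be the Lipschitz constant of the map from local inputs to the long-run velocity of the network. Stability changes from $O(1/Z)$ to a positive constant at the condition number $(\Lambda+1)/(\Lambda-1)$. The generalization error itself also loses its fast rate there (Theorems 1 and 2).
- **A limit on all resilient rules.** If the agents split into $m$ groups, each of which must be tolerated, then the threshold is $O(m)$. Beyond this order, the stability is $\Omega(M^2/(\mu m))$ for every $Z$. The rules need not be continuous, symmetric or rotation invariant (Theorem 3).
- **Tightness.** On complete graphs, both the threshold and the size of this floor are tight up to constants. On expanders, the threshold is tight up to a logarithm when each agent tolerates at least logarithmically many neighbors (Theorem 4 and Section V-E).

### B. Related works

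**Byzantine-resilience.** Boudou, Le Bars, Gupta and Bellet [3] asked whether a robust rule can preserve co-coercivity, the property behind the classical stability proof. In the work closest to ours [4, Corollary 12], they showed that no robust rule preserves monotonicity or co-coercivity for all convex losses. That statement is qualitative and concerns a sufficient condition for stability. We locate the condition number at which failure occurs, bound the stability and the generalization error themselves, and allow general graphs.

**Generalization error.** Uniform stability originates in [12] and was applied to SGD in [10]. The upper bounds of [1] were refined for heterogeneous data in [2]. For the server-based rule SMEA, [3] proves an overhead $\Theta(q/(N-q))$ under data poisoning, and [5] studies the effect of privacy noise. Those lower bounds use the definition of that particular rule.

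**Techniques.** The merging of groups in Appendix C is a quantitative relative of the coalition proof of Arrow's theorem [13]. Lipschitz constants of robust centers have been studied in computational geometry [14]. Identity (2) is the dual-averaging form of SGD [15], and Lemma 2 uses the argument of Hyers [16].

### C. Paper Organization

Sections II and III describe the problem and the algorithm. Section IV gives the assumptions, Section V the results and Section VI the conclusions. All proofs are in the appendices.

## II. Problem Statement

There are $N$ agents on a connected undirected graph. Agent $n$ holds a dataset $\mathcal S_n$ of $Z$ samples from $\mathcal D_n$, and all samples are independent. For a loss $f(x;\xi)$ with $x\in\mathbb R^d$, let $F_{\mathcal S_n}$ be its average over $\mathcal S_n$, and set
$$F(x)=\frac1N\sum_n\mathbb E_{\xi\sim\mathcal D_n}f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_nF_{\mathcal S_n}(x).$$
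The output at time $k$ is the average $\bar x^k$ of the local models. Its generalization error is
$$\mathrm{gen}_k=\mathbb E[F(\bar x^k)-F_{\mathcal S}(\bar x^k)].$$

**All agents follow the protocol throughout this paper.** Attacks enter only as a design requirement on the rules. Our lower bounds therefore apply to any threat model that permits the absence of attacks. Our stability upper bounds hold for arbitrary datasets and for each local model. They therefore also cover data poisoning, in which some agents run the protocol on fixed corrupted datasets.

A *profile* is a tuple $g=(g_1,\dots,g_N)$ of vectors in $\mathbb R^d$, and $\|g\|_\infty=\max_n\|g_n\|$. Adding a vector to a profile adds it to every entry. The profile $y1_I$ equals $y$ on the set $I$ and $0$ elsewhere. Open Euclidean balls are written $B(x,r)$.

## III. Byzantine-resilient DSGD

We study the algorithm of [1] with its step size $\alpha^k=1/(\mu(k+k_0))$, where $k_0\ge2$ is an integer.

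**Algorithm 1.** Start from $x_n^0=0$. At time $k$, every agent $n$ does the following.

1. Draw $\xi_n^k$ uniformly and independently from $\mathcal S_n$.
2. Send $x_n^{k+1/2}=x_n^k-\alpha^k\nabla f(x_n^k;\xi_n^k)$ to its neighbors.
3. Obtain $x_n^{k+1}$ by applying its rule $\mathcal A_n$ to its own half-step and those received.

The *full-batch* version uses $\nabla F_{\mathcal S_n}$ in step 2. Write $\mathcal A=(\mathcal A_1,\dots,\mathcal A_N)$ for the joint map on profiles. We speak of a *common rule* when the graph is complete and all $\mathcal A_n$ are the same map. This case includes server-based learning.

**Definition 1 (Contraction constant [8], [1]).** Fix a Byzantine set $\mathcal B$. The rules have contraction constant $\rho$ if there is a row-stochastic matrix $W$ on the other agents, supported on their closed neighborhoods, such that
$$\|\mathcal A_n(u)-(Wu)_n\|\le\rho\max_{n'}\|u_{n'}-(Wu)_n\|\qquad\text{for all }u\text{ and }n\notin\mathcal B.$$
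The maximum is over $n$ and its neighbors outside $\mathcal B$.

We need only the case of this inequality in which the right side is zero.

**Definition 2 ($m$-resilience).** The rules *tolerate* $\mathcal B$ if $\mathcal A(u)$ vanishes outside $\mathcal B$ whenever $u$ does. They are *$m$-resilient* if the agents can be partitioned into at most $m$ tolerated proper subsets.

Three examples will be used. In the last two, closed neighborhoods have at most $D$ agents.

- If every set of at most $q<N$ agents is tolerated, take $m=\lceil N/q\rceil$.
- If every agent tolerates one Byzantine neighbor, a greedy distance-two coloring gives $m=D^2$.
- If the graph is regular and every agent tolerates $q$ neighbors, with $3\log_2N\le q<D/2$, take $m=\lceil6D/q\rceil$. In a random coloring, a given color occurs more than $q$ times in a given neighborhood with probability at most $(eD/(qm))^q\le N^{-3}$. A union bound finishes the argument.

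## IV. Preliminaries

### A. Assumptions

**Assumption 1 (Loss).** Each $f(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth. Its gradient has norm at most $M$ on a fixed convex set containing all local models $x_n^k$. We write $\kappa=L/\mu$.

**Assumption 2 (Equivariance).** $\mathcal A(tu+c)=t\mathcal A(u)+c$ for all $t\ge0$ and $c\in\mathbb R^d$.

Thus the rules have no preferred origin or unit of length. This holds for TM, IOS and clipping at a quantile of the observed distances.

Given input profiles $g^0,g^1,\dots$, define the *summation process*
$$s^0=0,\qquad s^{k+1}=\mathcal A(s^k+g^k).\tag{1}$$
Put $t_k=k+k_0-1$. By Assumption 2, Algorithm 1 is exactly this process, with
$$s_n^k=\mu t_kx_n^k,\qquad g_n^k=\mu x_n^k-\nabla f(x_n^k;\xi_n^k).\tag{2}$$
The same holds for the full-batch version.

**Assumption 3 (Bounded lag).** There are $K\ge1$ and a map $a$ from profiles to $\mathbb R^d$ with the following properties. For all inputs with $\|g^i\|_\infty\le1$, all $j\le k$ and all $n,n'$:

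1. $\|s_n^k-s_{n'}^j\|\le K+2(k-j)$.
2. $\|s_n^k-s_{n'}^j-(k-j)a(g)\|\le K$ whenever $g^j=\dots=g^{k-1}=g$.

Part 1 says that the agents stay together and move at bounded speed. Part 2 says that a constant input produces a velocity that does not depend on the past. We call $a$ the *drift*. By Assumption 2 it extends to all profiles, with
$$a(tg+c)=ta(g)+c,\qquad\|a(g)\|\le2\|g\|_\infty.$$
For inputs bounded by $R$, both right sides in Assumption 3 are multiplied by $R$.

Call the network *Lipschitz* if, for some constant $K$, any two runs of (1) satisfy
$$\|s^k-s'^k\|_\infty\le K\sum_{i<k}\|g^i-g'^i\|_\infty.\tag{3}$$
Examples are Lipschitz common rules and maps $\mathcal A$ that are nonexpansive in some norm. The latter include TM on any graph.

Assumption 3 holds in two broad situations.

- It holds for every equivariant common rule with $\|\mathcal A_n(g)\|\le2\|g\|_\infty$, however discontinuous. The drift is then the rule itself.
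- It holds for every equivariant Lipschitz network that meets the contraction hypothesis of [1] with $\mathcal B=\emptyset$ (Lemma 2).

**Definition 3 (Critical condition number).** Let
$$\Lambda=\sup_{g\ne g'}\frac{\|a(g)-a(g')\|}{\|g-g'\|_\infty}\in[1,\infty],\qquad\kappa^*=\frac{\Lambda+1}{\Lambda-1}.$$
We set $\kappa^*=\infty$ if $\Lambda=1$, and $\kappa^*=1$ if $\Lambda=\infty$. Let $\Lambda_1\le\Lambda$ be the same supremum over profiles that differ in a single entry.

### B. Uniform Stability

For datasets $\mathcal S,\mathcal S'$ that differ in one sample, let $\bar x^k,\bar x'^k$ be the outputs. The uniform stability at time $k$ is
$$\epsilon_k=\sup_{\mathcal S,\mathcal S',\xi}\big|\mathbb E[f(\bar x^k;\xi)-f(\bar x'^k;\xi)]\big|.$$

**Lemma 1 ([12], [10]).** $|\mathrm{gen}_k|\le\epsilon_k$.

## V. Generalization Error Analysis

### A. Below the Critical Condition Number

**Theorem 1.** Let Assumptions 1–3 hold with $\kappa<\kappa^*$. Then $\mu_*=\mu-(\Lambda-1)(L-\mu)/2$ is positive, and:

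(a) For a common rule and $k_0\ge\kappa$, both versions of Algorithm 1 satisfy
$$\sup_k\epsilon_k\le\frac{2\Lambda_1M^2}{\mu_*Z}.$$

(b) For a Lipschitz network, the full-batch version satisfies the same bound up to an additive $O(k_0^{-1/2})$, whose constant does not depend on $Z$.

The rule thus consumes an amount $(\Lambda-1)(L-\mu)/2$ of the strong convexity. A weighted mean has $\Lambda=1$ and consumes none, whether or not its weights are uniform.

### B. Above the Critical Condition Number

**Theorem 2.** Let Assumptions 2 and 3 hold, and fix $\mu,L,M$ with $\kappa>\kappa^*$. There are $c>0$ and $k_1$ such that each statement below holds for some loss satisfying Assumption 1. The constants and the loss do not depend on $Z$ or $k_0$.

(a) For every $Z$ and every $k_0\ge k_1$, the full-batch version has
$$\liminf_{k\to\infty}\epsilon_k\ge cM^2/\mu.$$

(b) Suppose the network is Lipschitz. For every $Z$ and all sufficiently large $k_0$, the single-sample version has $\sup_k\epsilon_k\ge cM^2/\mu$.

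(c) Suppose the rules are continuous. For every $k_0\ge k_1$, the full-batch version has
$$\limsup_{Z\to\infty}\ \sqrt Z(\ln Z)^3\sup_{k,\mathcal D_1,\dots,\mathcal D_N}|\mathrm{gen}_k|=\infty.$$

Part (c) shows that the transition affects the generalization error itself. Its exponent cannot be improved in fixed dimension, where uniform convergence gives $|\mathrm{gen}_k|=O(Z^{-1/2})$.

### C. A Limit on All Resilient Rules

Our main result shows that resilience caps $\kappa^*$, however the rules are designed.

**Theorem 3.** Let $d\ge2$. On any graph, let the rules be $m$-resilient and satisfy Assumptions 2 and 3. Then
$$\kappa^*<2\cdot10^5\,m.$$
Moreover, for every $\kappa\ge2\cdot10^5m$, Theorem 2 holds with $c=10^{-8}/m$.

We have not optimized the constants. On a graph of bounded degree, tolerating one neighbor per agent gives $m=O(1)$. The floor then survives as both $Z$ and $N$ tend to infinity.

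### D. Attaining the Limit

Consider a regular graph with closed neighborhoods of size $D$, and let $W$ average uniformly over them. In each coordinate, TM drops the $q$ largest and $q$ smallest of the $D$ values and averages the rest. For $\delta=q/D\in(0,1/2)$ and any integer $T\ge1$, put
$$\varrho=(1-2\delta)^{-T}\sum_{n'}\max_n(W^T)_{nn'}.$$

**Theorem 4.** Let Assumption 1 hold and $k_0\ge\kappa$. If $\mu_\varrho=\mu-(\sqrt\varrho-1)(L-\mu)/2$ is positive, both versions of Algorithm 1 with TM satisfy
$$\sup_k\epsilon_k\le\frac{2M^2}{\mu_\varrho Z(D-2q)}.$$
If $\varrho<2$, this network is Lipschitz and satisfies Assumption 3.

On the complete graph with $q\le N/4$, the choice $T=1$ gives $\sqrt\varrho\le1+2\delta$. Hence $\epsilon_k\le8M^2/(\mu ZN)$ for all $\kappa\le N/(2q)$. By Theorem 3, no rule in our class extends this range by more than a constant factor.

More generally, let $\lambda$ be the second largest absolute eigenvalue of $W$. Since $(W^T)_{nn'}\le1/N+\lambda^T$, taking $T=\lceil2\ln N/(1-\lambda)\rceil$ gives $\varrho\le(1+\delta)(1-2\delta)^{-T}$. This covers condition numbers up to order $(1-\lambda)D/(q\ln N)$. Theorem 3 gives the upper limit $O(D/q)$ when $q\ge3\log_2N$.

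### E. New Features

The size of the floor in Theorem 3 is also tight on complete graphs. Take the common rule that averages the $N-q$ inputs of least variance, breaking ties by index. Its step differs from that of the mean by at most $2\alpha^kMq/N$. The usual contraction recursion then gives
$$\epsilon_k\le\frac{2M^2}{\mu ZN}+\frac{4qM^2}{\mu N},$$
as in [3]. Table I collects the results.

**Table I.** Worst-case behavior on the complete graph with full batches, $d\ge2$, tolerance $1\le q\le N/4$ and no attackers.

| | $\kappa\le N/(2q)$ | $\kappa\ge2\cdot10^5\lceil N/q\rceil$ |
|---|---|---|
| Stability of the mean | $O\big(\frac{M^2}{\mu ZN}\big)$ | $O\big(\frac{M^2}{\mu ZN}\big)$ |
| Stability of the best resilient rule | $O\big(\frac{M^2}{\mu ZN}\big)$ | $\Theta\big(\frac{qM^2}{\mu N}\big)$ |
| Generalization error of the best continuous resilient rule | $O(1/Z)$ | not $O(Z^{-1/2}\ln^{-3}Z)$ |

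**Remark 1 (Mechanism).** Suppose the drift always responded to a displacement of a group of agents in nearly the direction of that displacement. In two dimensions, the influence of groups would then be nearly subadditive. But a tolerated group has no influence, whereas all groups together have full influence. So some displacement must produce a sideways response. We turn that response into a strongly convex problem on which the algorithm has two attracting points, and on which one sample decides whether a given one is reached.

**Remark 2 (Scope).** These are worst-case results about Algorithm 1, not about all learning algorithms. We have not verified part 2 of Assumption 3 for rules that are both discontinuous and agent-dependent, such as decentralized IOS. In Theorem 2(b), the required $k_0$ may depend on $Z$. That part excludes bounds that vanish with $Z$ uniformly over large $k_0$.

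## VI. Conclusions

For ill-conditioned losses, a term independent of the sample size must appear in the stability of Byzantine-resilient DSGD even when there is no attack. The nonlinearity that resilience requires is enough to produce it. On complete graphs, a suitable rule avoids the term for condition numbers up to order $N/q$, and no rule satisfying our assumptions avoids it beyond that order. The optimal threshold on poorly connected graphs remains open.

## Appendix A: Proof of Theorem 1

Put $h=(L+\mu)/2$. If $\phi$ is $\mu$-strongly convex and $L$-smooth, then $x\mapsto hx-\nabla\phi(x)$ is $(L-\mu)/2$-Lipschitz. For such functions $\phi_1,\dots,\phi_N$, let $V(x)=a\big((-\nabla\phi_n(x))_n\big)$. Equivariance gives
$$x+\eta V(x)=(1-\eta h)x+\eta\,a\big((hx-\nabla\phi_n(x))_n\big).\tag{4}$$
For $0\le\eta\le1/h$, this map is $(1-\eta\mu_*)$-Lipschitz. Changing one gradient by a vector $b$ changes $V(x)$ by at most $\Lambda_1\|b\|$.

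### A. Common Rule

All agents hold the same model, and a step is (4) with $\eta=\alpha^k$. Run neighboring datasets with the same sample indices, and let $\Delta^k$ be the difference of the models. The changed sample alters one gradient by at most $2M/Z$ in expected norm. Therefore
$$\mathbb E\|\Delta^{k+1}\|\le(1-\alpha^k\mu_*)\mathbb E\|\Delta^k\|+2\alpha^k\Lambda_1M/Z.$$
Induction gives $\mathbb E\|\Delta^k\|\le2\Lambda_1M/(\mu_*Z)$. Multiplying by $M$ proves (a).

### B. Lipschitz Network

Take $\phi_n=F_{\mathcal S_n}$. The convex set in Assumption 1 contains $0$ and has diameter at most $2M/\mu$. So the inputs (2) are bounded by $3M$.

Split time into blocks of length $H=\lceil\sqrt{t_0}\rceil$. In a block starting at $j$, part 1 of Assumption 3 keeps every model within $O(H/t_0)$ of $\bar x^j$. The inputs are thus within $O(H/t_0)$ of the constant profile $(\mu\bar x^j-\nabla\phi_n(\bar x^j))_n$. By (3), replacing them with that profile changes $s^{j+H}$ by $O(H^2/t_0)=O(1)$. Part 2 then gives
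$$\bar x^{j+H}=\bar x^j+\eta\big(V(\bar x^j)+O(1/H)\big),\qquad\eta=\frac{H}{\mu t_{j+H}}.$$
For large $k_0$ we have $\eta\le1/h$, so the preceding induction applies block by block. It gives $\|x_n^k-x_n'^k\|\le2\Lambda_1M/(\mu_*Z)+O(k_0^{-1/2})$ for all $n$ and $k$. This proves (b). ∎

## Appendix B: Proof of Theorem 2

### A. Construction

Take profiles with $\|g\|_\infty,\|g'\|_\infty\le1$ and a vector with $\|v\|\le2$. Define
$$G^+=g-a(g)+v,\qquad G^-=g'-a(g')-v,\qquad b_n=G_n^--G_n^+.$$
Then $a(G^\pm)=\pm v$ and $\|G^\pm\|_\infty\le5$. For $r>0$, call $(g,g',v)$ *$r$-separating* if every $b_n$ is nonzero and
$$\langle\hat b_n,v\rangle\ge w_n+2r,\qquad\text{where}\quad\hat b_n=\frac{b_n}{\|b_n\|},\quad w_n=\frac{\|b_n\|}{2(\kappa-1)}.\tag{5}$$
Expanding a square shows that (5) holds for some $r>0$ exactly when
$$\|b_n-(\kappa-1)v\|<(\kappa-1)\|v\|\quad\text{for all }n.\tag{6}$$

Such a triple exists if and only if $\kappa>\kappa^*$, that is, $\Lambda>\frac{\kappa+1}{\kappa-1}$.

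- If (6) holds, the profiles $G^-$ and $G^++(\kappa-1)v$ are at distance less than $(\kappa-1)\|v\|$. Their drifts are at distance $(\kappa+1)\|v\|$.
- Conversely, choose and rescale $g,g'$ so that $z=a(g)-a(g')$ satisfies $\|z\|>\frac{\kappa+1}{\kappa-1}\|g-g'\|_\infty$. Put $v=z/(\kappa+1)$. Then $\|v\|\le2$ and $b_n-(\kappa-1)v=g_n'-g_n$, which gives (6).

We prove the theorem from any $r$-separating triple, with
$$c=r/648,\qquad k_1=1+\lceil6K/r\rceil.\tag{7}$$
Note that $r\le1$. We may assume $\mu=1$. Indeed, replacing $f(x;\xi)$ by $(C^2/\mu)f(\mu x/C;\xi)$ multiplies curvatures by $\mu$, gradients by $C$ and losses by $C^2/\mu$, and it maps runs to runs.

Let $\psi(s)=\min\{1,\max\{0,(s+1)/2\}\}$. Define $\ell_n$, up to a constant, by
$$-\nabla\ell_n(x)=G_n^--\psi\big(\langle\hat b_n,x\rangle/w_n\big)\,b_n.$$
This function is convex and $(\kappa-1)$-smooth, and its gradient has norm at most $5$. By (5),
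$$-\nabla\ell_n=G_n^\pm\quad\text{on }B(\pm tv,2r),\text{ for every }t\ge1.\tag{8}$$
The construction is symmetric under $(g,g',v)\mapsto(g',g,-v)$.

A sample is $\xi=(n,\theta,\zeta)$ with $\theta\in\{-1,0,1\}$ and $\|\zeta\|\le1$. Its loss is
$$f(x;\xi)=\tfrac12\|x\|^2+\ell_n(x+\theta v)-\langle\zeta,x\rangle.\tag{9}$$
For any dataset, the inputs (2) are bounded by $6$, so $\|x_n^k\|\le(6K+12k)/t_k\le12$. Assumption 1 therefore holds with $M=18$. Varying $\zeta$ in the test sample shows that neighboring datasets satisfy
$$\epsilon_k\ge\|\mathbb E\bar x^k-\mathbb E\bar x'^k\|.\tag{10}$$

### B. Full-Batch Stability

Let agent $n$ hold only samples $(n,\theta,0)$ with $\theta\in\{0,1\}$. If the input equals $G^+$ at times $j,\dots,k-1$, then Assumption 3 gives, for every $n$,
$$\Big\|x_n^k-v-\frac{t_j}{t_k}(\bar x^j-v)\Big\|\le\frac{6K}{t_k}\le r.\tag{11}$$
Induction on $k$, using (8) and (11), yields two facts. They hold for both versions of the algorithm.

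- **Capture.** If $\bar x^j\in B(v,r)$, then from time $j$ on all models lie in $B(v,2r)$ and the input is $G^+$. The run converges to $v$.
- **Initial case.** If all samples have $\theta=1$, all models stay within $r$ of the segment $[0,v]$ and the input is always $G^+$. The run converges to $v$.

The run in which all samples have $\theta=0$ cannot converge to both $v$ and $-v$. By symmetry, suppose it does not converge to $v$.

Change the samples from $\theta=1$ to $\theta=0$ one at a time. For some neighboring pair in this sequence, the first run converges to $v$ and the second does not. By capture, the average model of the second run never enters $B(v,r)$. Hence (10) gives $\liminf_k\epsilon_k\ge r$. Rescaling with $C=M/18$ proves (a).

### C. Single-Sample Stability

Fix $Z$, and suppose that $\sup_k\epsilon_k<r/2$ along a sequence $k_0\to\infty$.

Fix a dataset and an integer $\tau$. Redraw the samples used at one time, and let $d_k$ be the resulting change of $s^k$ in $\|\cdot\|_\infty$. By (3),
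$$d_k\le K\Big(12+\frac{\kappa-1}{t_0}\sum_{i<k}d_i\Big).$$
Thus $d_k\le12Ke^{K(\kappa-1)\tau}$ for $k\le\tau t_0$. Each of the $\tau t_0$ independent rounds of draws therefore affects $\bar x^{\tau t_0}$ by $O(1/t_0)$. By the Efron–Stein inequality, its variance is $O(1/t_0)$.

There are finitely many datasets with $\zeta=0$. Passing to a diagonal subsequence, $\bar x^{\tau t_0}$ converges in probability to a deterministic point $X_{\mathcal S}(\tau)$ for every such dataset and every integer $\tau$.

Inequality (11) passes to the limit. So a path $X_{\mathcal S}$ that meets $B(v,r)$ converges to $v$, provided all $\theta\in\{0,1\}$. The path with all $\theta=1$ also converges to $v$. The argument of the previous subsection gives two neighboring datasets whose limit paths are more than $r/2$ apart at some $\tau$. This contradicts (10), and rescaling proves (b).

### D. Generalization Error

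Put $\lambda_0=2+12/r$. Use the loss (9) with $\theta=0$, now allowing $\|\zeta\|\le2\lambda_0+3$. This changes only the rescaling constant.

Let agent $n$ hold samples $(n,0,\zeta)$. The output is then a function $X_k(p_1,\dots,p_N)$ of the local means $p_n$ of $\zeta$. It is defined and continuous for all arguments, and its norm is at most $2(5+\max_n\|p_n\|)$.

Suppose that $|\mathrm{gen}_k|=O(Z^{-1/2}\ln^{-3}Z)$ uniformly over times and distributions. All estimates below are uniform in $k$.

**Step 1: continuity along the direction of a perturbation.** Give all agents but one point-mass distributions, and write $X(p)$ for the output as a function of the remaining local mean. Fix $\|p\|\le2\lambda_0$ and a unit vector $u$. With $\Gamma$ standard normal, put
$$\phi(s)=\langle u,X(p+su)\rangle,\qquad\phi_\sigma(s)=\mathbb E\,\phi(s+\sigma\Gamma).$$

For $|s|\le2$, let the remaining agent draw $\zeta=p+(s+Y)u$, where $Y$ is $\Gamma/\ln Z$ clipped to $[-1,1]$. Some sample is clipped with probability at most $2Ze^{-(\ln Z)^2/2}$. Also,
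$$F(x)-F_{\mathcal S}(x)=\tfrac1N\langle\bar\zeta-\mathbb E\zeta,x\rangle,$$
where $\bar\zeta$ is that agent's local mean. With $\sigma=1/(\sqrt Z\ln Z)$, differentiating the Gaussian density gives
$$N\,\mathrm{gen}_k=\mathbb E[\sigma\Gamma\,\phi(s+\sigma\Gamma)]+O(1/Z)=\sigma^2\phi_\sigma'(s)+O(1/Z).$$

Let $\sigma_j$ correspond to $Z=2^j$. Our supposition gives $\sigma_j|\phi'_{\sigma_j}|=O(j^{-2})$ on $[-2,2]$. The function $\phi_{\sigma_j}$ is a Gaussian smoothing of $\phi_{\sigma_{j+1}}$ at a scale at most $\sigma_j\le3\sigma_{j+1}$. Hence $|\phi_{\sigma_j}-\phi_{\sigma_{j+1}}|=O(j^{-2})$ on $[-1,1]$, the Gaussian tails being negligible.

Summing over $j$ and using continuity of $\phi$ gives $|\phi-\phi_{\sigma_j}|=O(1/j)$ on $[-1,1]$. Therefore $|\phi(s)-\phi(0)|=O(1/j)$ for $|s|\le\sigma_j$. So there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $p''$ near $p$,
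$$|\langle X(p'')-X(p),p''-p\rangle|\le\|p''-p\|\,\omega(\|p''-p\|).\tag{12}$$

**Step 2: equicontinuity.** Let $\|p\|,\|p'\|\le2\lambda_0$, with $s=\|p-p'\|$ small. For a unit vector $u$, set $p''=p+\sqrt s\,u$. Then
$$\begin{aligned}\sqrt s\,\langle X(p)-X(p'),u\rangle={}&\langle X(p'')-X(p'),p''-p'\rangle\\&-\langle X(p'')-X(p),p''-p\rangle\\&-\langle X(p'')-X(p'),p-p'\rangle.\end{aligned}$$
Apply (12) to the first two terms and boundedness to the third. This gives
$$\|X(p)-X(p')\|\le3\omega(2\sqrt s)+O(\sqrt s).$$
Changing one agent at a time, the family $(X_k)_k$ is uniformly equicontinuous on $\{\max_n\|p_n\|\le2\lambda_0\}$.

**Step 3: contradiction.** Set every $p_n=\lambda v$ with $0\le\lambda\le\lambda_0$. By equivariance and (8), the capture property holds with center $(1+\lambda)v$.

For $\lambda=\lambda_0$, part 1 of Assumption 3 puts $x_n^k$ within $12$ of $(k/t_k)\lambda_0v$. For $k\ge t_0$, (5) then gives $\langle\hat b_n,x_n^k\rangle\ge w_n$. From that time on the input is $G^++\lambda_0v$, so the run converges to $(1+\lambda_0)v$.

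By equicontinuity and capture, convergence to $(1+\lambda)v$ passes from any $\lambda$ to all values in $[0,\lambda_0]$ within a fixed distance of it. After finitely many steps, the run with $\lambda=0$ converges to $v$. By symmetry it also converges to $-v$. This contradiction proves (c). ∎

## Appendix C: Proof of Theorem 3

If $\mathcal B$ is a tolerated proper subset, the constant input $y1_{\mathcal B}$ leaves all agents outside $\mathcal B$ at zero. Hence
$$a(y1_{\mathcal B})=0.\tag{13}$$
Let $e_1,e_2$ be orthonormal, let $P_y$ be the orthogonal projection onto $y^\perp$, and put $\varepsilon=1/(800m)$.

### A. Some Displacement Has a Sideways Response

We claim that there are profiles $g,g'\in\{0,e_1,e_2\}^N$ with $g-g'=y1_I$, $y\ne0$, such that $z=a(g)-a(g')$ satisfies
$$\|P_yz\|^2>\varepsilon\|z\|.\tag{14}$$

Suppose not. Define the influence of a set $I$ by
$$w(I)=\max\{\|a(e_11_I)\|,\ \|a(e_21_I)\|\}.$$
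For disjoint sets $I,J$, put $w=w(I)+w(J)$ and
$$p=a(e_11_I+e_21_J),\qquad u=a(e_11_{I\cup J}),$$
$$R=\max\{w,\|p\|,\|u\|\},\qquad\eta=\sqrt{2\varepsilon R}.$$
Subscripts on $p$ and $u$ denote coordinates along $e_1$ and $e_2$.

We make four comparisons. In each, the drifts differ by at most $2R$, so the part of the difference orthogonal to $y$ is at most $\eta$.

1. Comparing $p$ with $a(e_11_I)$, where $y=e_2$, gives $|p_1|\le\|P_{e_2}p\|\le w(I)+\eta$.
2. Comparing $p$ with $a(e_21_J)$, where $y=e_1$, gives $|p_2|\le w(J)+\eta$.
3. Comparing $u$ with $p$, where $y=e_1-e_2$, gives $|u_1+u_2|\le|p_1+p_2|+\sqrt2\,\eta$.
4. Comparing $u$ with $a(0)=0$, where $y=e_1$, gives $|u_2|\le\|P_{e_1}u\|\le\eta$.

It follows that $\|p\|\le w+2\eta$ and
$$\|u\|\le|u_1+u_2|+2\eta\le w+(4+\sqrt2)\eta.$$
Thus $R\le w+8\sqrt{\varepsilon R}$. Since $w\le R$, we obtain $\sqrt R\le\sqrt w+8\sqrt\varepsilon$. Repeating the argument with $e_1$ and $e_2$ exchanged yields
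$$\sqrt{w(I\cup J)}\le\sqrt{w(I)+w(J)}+8\sqrt\varepsilon.\tag{15}$$

Pad the partition in Definition 2 with empty sets until it has $2^l<2m$ parts, and merge the parts in pairs for $l$ rounds. Let $Q_i$ be the largest value of $\sqrt{w(\cdot)}$ after $i$ rounds. By (13), $Q_0=0$. By (15), $Q_{i+1}\le\sqrt2\,Q_i+8\sqrt\varepsilon$. Hence
$$Q_l\le\frac{8\sqrt{2^l\varepsilon}}{\sqrt2-1}<20\sqrt{2m\varepsilon}=1.$$
But equivariance gives influence $1$ to the set of all agents. This contradiction proves (14).

### B. A Sideways Response Gives a Separating Triple

Let $z_1=z$ and $z_2=z-y$. They have the same nonzero component orthogonal to $y$; call its length $t$. Also $\|z_1\|\le4$ and $\|z_2\|<6$. Write $\hat z_i=z_i/\|z_i\|$, and set
$$R=\min_i\|z_i\|,\qquad\gamma=\tfrac12\|\hat z_1+\hat z_2\|,\qquad v=\tfrac R8(\hat z_1+\hat z_2).$$
Then $\|v\|=\gamma R/4\le1$ and $\langle\hat z_i,v\rangle=\gamma\|v\|$. Projecting $\hat z_1+\hat z_2$ onto $y^\perp$ shows that $\gamma\ge t/(2R)$.

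For the triple $(g,g',v)$, each $b_n$ equals $z_i-2v$ for some $i\in\{1,2\}$. Since $2\|v\|\le\gamma\|z_i\|/2$,
$$\langle z_i-2v,v\rangle\ge\tfrac12\gamma\|v\|\,\|z_i\|>0,\qquad\|z_i-2v\|\le\|z_i\|.$$
Therefore, by (14),
$$\langle\hat b_n,v\rangle\ge\frac{\gamma^2R}{8}\ge\frac{t^2}{32\|z\|}>\frac{\varepsilon}{32}.$$

For $\kappa\ge2\cdot10^5m$ we have $w_n\le3/(\kappa-1)\le\varepsilon/64$. So (5) holds with $r=\varepsilon/128$. By Appendix B, $\kappa>\kappa^*$, and (7) gives $c=\varepsilon/(128\cdot648)\ge10^{-8}/m$. ∎

## Appendix D: Proof of Theorem 4

Integrating TM along the segment between two profiles gives $\mathcal A(u)-\mathcal A(u')=\mathcal P(u-u')$. Here $\mathcal P$ is linear and acts on each coordinate by a row-stochastic matrix that is entrywise at most $W/(1-2\delta)$.

Let $\mathcal Q$ be a product of $l\ge1$ such maps. In every coordinate, row $n$ of the product is dominated by one and the same nonnegative vector $\nu$ of total mass at most $\varrho$.

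- If $l<T$, take row $n$ of $(1-2\delta)^{-l}W^l$.
- If $l\ge T$, take $\nu_{n'}=(1-2\delta)^{-T}\max_n(W^T)_{nn'}$. This works because each row is an average of rows of the product of the rightmost $T$ factors.

Jensen's inequality in each coordinate gives
$$\|(\mathcal Qe)_n\|^2\le\sum_{n'}\nu_{n'}\|e_{n'}\|^2\le\varrho\|e\|_\infty^2.\tag{16}$$
Moreover, all entries of these products are at most $1/(D-2q)$.

For coupled runs on neighboring datasets, the difference of the model profiles satisfies
$$\Delta^{k+1}=\mathcal P^k\big((1-\alpha^kh)\Delta^k+\alpha^ke^k+\alpha^kb^k\big).$$
Here $h=(L+\mu)/2$ and $\|e^k\|_\infty\le\frac{L-\mu}2\|\Delta^k\|_\infty$. The profile $b^k$ has at most one nonzero entry, whose expected norm is at most $2M/Z$.

Unroll this recursion. The weights $\alpha^i\prod_{i<j<k}(1-\alpha^jh)$ sum to at most $1/h$, so (16) gives
$$\mathbb E\|\Delta^k\|_\infty\le\frac1h\Big(\sqrt\varrho\,\frac{L-\mu}2\max_{i<k}\mathbb E\|\Delta^i\|_\infty+\frac{2M}{Z(D-2q)}\Big).$$
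Induction gives $\mathbb E\|\Delta^k\|_\infty\le2M/(\mu_\varrho Z(D-2q))$, which proves the stability bound.

Finally, (16) implies (3). If $\varrho<2$, two probability vectors dominated by $\nu$ overlap in mass at least $2-\varrho$. So any $T$ consecutive factors shrink the range of each coordinate by the factor $\varrho-1<1$. Comparing (1) with the zero run shows that disagreement stays bounded. Together with (16), this gives part 1 of Assumption 3. Part 2 follows from Lemma 2. ∎

## Appendix E: Useful Lemma and Its Proof

Let $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$.

**Lemma 2.** Let Assumption 2 hold.

(a) Suppose Definition 1 holds for $\mathcal B=\emptyset$, with $\beta=1-\|\Pi W\|^2>0$ and $\rho<\beta/(8\sqrt N)$, as in [1]. Then part 1 of Assumption 3 holds.

(b) For a Lipschitz network, part 1 implies part 2 after enlarging $K$.

*Proof.* (a) Every entry of $\mathcal A(u)-Wu$ has norm at most $2\rho\|\Pi u\|_F$. Since $\Pi W=\Pi W\Pi$,
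$$\|\Pi\mathcal A(u)\|_F\le\big(\sqrt{1-\beta}+2\rho\sqrt N\big)\|\Pi u\|_F\le(1-\beta/4)\|\Pi u\|_F.$$
For inputs bounded by $1$, both $\|\Pi s^k\|_F$ and $\|\Pi(s^k+g^k)\|_F$ are therefore at most $4\sqrt N/\beta$. The deviation from linear mixing then has norm at most $1$ at each agent.

Let $\pi$ be a stationary distribution of $W$. The point $\pi^\top s^k$ moves by at most $2$ per step, and every $s_n^k$ is within $8\sqrt N/\beta$ of it. So $K=16\sqrt N/\beta$ works.

(b) Use one constant $K$ for part 1 and for (3). Let $y^l$ be the run of (1) with constant input $g$, and suppose that another run has input $g$ at times $j,\dots,k-1$.

By part 1, $s^j=s_{n'}^j+e$ with $\|e\|_\infty\le K$. By equivariance, $s^k-s_{n'}^j$ is the state after $k-j$ steps of the run with inputs $g+e,g,g,\dots$. So (3) gives
$$\|s^k-s_{n'}^j-y^{k-j}\|_\infty\le K^2.\tag{17}$$

Applied to $y$ itself, this yields $\|y_1^{j+l}-y_1^j-y_1^l\|\le K^2$. Comparing $y_1^{jl}$ with both $jy_1^l$ and $ly_1^j$ gives
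$$\|y_1^l/l-y_1^j/j\|\le K^2/l+K^2/j.$$
Hence $y_1^l/l$ has a limit $a(g)$, and $\|y_1^l-l\,a(g)\|\le K^2$. Together with (17) and part 1, this proves part 2 with constant $2K^2+K$. ∎
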